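# Mining Fourier Deviants: No Constant-Factor Approximation for Spikes and Sines Unless P = NP

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Deviants are the values of a time series whose removal most improves a compressed representation of the rest. When the representation is a histogram, near-optimal deviants of a univariate series can be found in one pass. We study the Fourier representation, the usual choice for seasonal data: remove $k$ of the $n$ values, and fit the others with $b$ of the $n$ discrete Fourier sinusoids. This is also the classical problem of sparse approximation by "spikes and sines."

Known methods are near-optimal when $kb$ is a small multiple of $n$. We prove that, for every fixed $\delta>0$, the problem with $kb\le n^{1+\delta}$ is NP-hard to approximate. This holds even if the algorithm may use any constant factor more deviants and sinusoids, may add a histogram with as many buckets as it has deviants, and may incur any polynomial factor more error. It follows that the sparsest exact representation by spikes and sines is NP-hard to approximate within any constant. The hard series have composite lengths chosen by the reduction, and their integer versions have values of up to $n^\delta$ bits.

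## 1 Introduction

Jagadish, Koudas and Muthukrishnan [14] proposed defining outliers through compression. Given a storage budget, one records a few values exactly and summarizes the others. The values worth recording are the *deviants*. Muthukrishnan, Shah and Vitter [19] showed how to mine them from a stream when the summary is a histogram. Their algorithm rests on a Candidacy Lemma, which says that the deviants of a bucket lie among its highest and lowest values.

The authors of [19] note that deviants can be defined relative to any representation. This matters for applications such as network traffic, where the data has daily and weekly cycles. A histogram spends buckets on every repetition of a cycle, while a Fourier summary pays for the cycle once. We ask whether deviants can still be found, even approximately and with all the data in memory, when the summary may contain sinusoids.

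The same question is basic to sparse approximation. A recorded value is a spike, so we are asking for a short combination of spikes and sinusoids, the dictionary studied by Donoho and Huo [9]. Gilbert, Muthukrishnan and Strauss [13] find near-best approximations when the number of terms is a small multiple of $\sqrt n$. Dragotti and Lu [10] find all exact representations with $kb<n/2$. Bafna, Murtagh and Vyas [3] handle noise when $kb$ is a small multiple of $n$. Much larger budgets can be handled when the supports [5] or the outlier positions [6] are random.

On the negative side, sparse approximation is NP-hard [20]. It is also hard to approximate [2], even when both the sparsity and the error are relaxed [12]. These reductions encode the hard instance in the dictionary. As [10] points out, hardness for arbitrary dictionaries does not settle the structured case. We know of no published inapproximability result for spikes and sines.

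Our contributions are as follows.

- We show that extra resources do not make Fourier deviants tractable (Theorem 2). Fix any constants $C\ge 1$ and $0<\alpha<1$, and a small $\delta>0$. For budgets $k\le n^{\alpha+\delta}$ and $b\le n^{1-\alpha+\delta}$, it is NP-hard to tell two kinds of series apart. For the first, $k$ deviants and $b$ sinusoids give squared error at most $n$. For the second, $Ck$ deviants, $Ck$ buckets and $Cb$ sinusoids together leave error at least $2^{n^\delta/2}$. The reduction chooses a squarefree length $n$ and integer values of up to $n^\delta$ bits.

- We deduce that, unless P = NP, no polynomial time algorithm approximates the sparsest representation by spikes and sines within a constant factor (Corollary 1). The hardness already holds at sparsity $n^{1/2+\delta}$.

- The exponents cannot be lowered. A short analysis of a known algorithm gives a $1+\epsilon$ approximation, up to an exponentially small additive term and with no extra resources, when $kb\le\epsilon^2n/2500$ (Theorem 3).

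The proof starts from a structural property that is opposite in spirit to the Candidacy Lemma. For suitable lengths there is a sparse set of positions onto which *every* spike can be moved, at the price of few sinusoids on average. Translates of this set give many cheap ways to choose deviants. Yet no single cheap choice of deviants and sinusoids represents all spikes, simply by counting dimensions. The 2-to-1 Games Theorem turns this gap into NP-hardness. The dimension count is the only lower bound we need on the gadget, so we never have to classify its sparse representations.

Several ingredients come from earlier work. The product expansion in Lemma 1 is related to those used to show that Hadamard and Fourier matrices are not rigid [1, 11]. Section 4 follows the long code reductions for strict constraints in [8, 16, 17]. Section 5 uses the uncertainty principle for prime lengths [21]. What we add is the gadget, its use with 2-to-1 games so that no unproved conjecture is needed, and the embedding into one fixed dictionary.

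### 1.1 Map.

Section 2 defines the problems. Section 3 proves the structural property. Section 4 shows that an intermediate covering problem is hard, and Section 5 encodes that problem as a time series. Section 6 treats small budgets, and Section 7 concludes.

## 2 Models and Problem Formulations

A series of length $n$ is a function $X:\mathbb Z_n\to\mathbb C$, and $\|\cdot\|$ is the Euclidean norm. Write $\omega_n=e^{2\pi i/n}$. The *spike* $e_t$ is the indicator of position $t$. The *sinusoid* of frequency $\xi\in\mathbb Z_n$ is $t\mapsto\omega_n^{\xi t}$. The *spectrum* of a series is the set of frequencies with nonzero Fourier coefficient. For $T,\Omega\subseteq\mathbb Z_n$, let $\mathrm{span}(T,\Omega)$ be the complex span of the spikes at $T$ and the sinusoids with frequencies in $\Omega$.

If $n$ is a product of pairwise coprime factors, we identify $\mathbb Z_n$ with the product of the corresponding cyclic groups. The sinusoids are then exactly the products of one sinusoid from each factor.

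### 2.1 Fourier Deviants.

A *$(k,b)$-representation* is a series $a+f$, where $a$ has at most $k$ nonzero values and $f$ has a spectrum of size at most $b$. Its sum squared error (SSE) for $X$ is $\|X-a-f\|^2$. The support of $a$ is the set of deviants. The best values of $a$ cancel the error at those positions, so only the remaining positions contribute.

**Problem 1 Fourier Deviants.** *Given $X$, $k$ and $b$, find a $(k,b)$-representation with minimum SSE.*

Our lower bound also applies to richer summaries. An *extended $(k,b)$-representation* is $h+a+f$, where $a+f$ is a $(k,b)$-representation and $h$ is a histogram with at most $k$ buckets. That is, $h$ is constant on each of at most $k$ intervals that partition $\{0,\dots,n-1\}$. When $f=0$, this is a deviant histogram as in [14, 19].

### 2.2 A Shared Budget.

As in the Optimal Deviant Histogram problem of [19], we may let the algorithm divide one budget between the two kinds of resource.

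**Problem 2 Spikes and Sines.** *Given $X$ and $s$, find a combination of at most $s$ spikes and sinusoids with minimum SSE. In the exact version, find the least $s$ for which the SSE is zero.*

Running times count bit operations. The input values are integers, except in the exact version, where they are integer combinations of powers of $\omega_n$.

## 3 Structural Property of Fourier Deviants

Let $\mathbb Z_m^*$ be the set of residues coprime to $m$. For $y\in\mathbb Z_m$, define
$$\Gamma(y)=\{\xi\in\mathbb Z_m:\ \gcd(\xi,y,m)>1\}.$$

**Lemma 1** *(Relocation Lemma) For every $0<\eta<1$ there is an odd squarefree $m$ such that*

1. $|\mathbb Z_m^*|\le\eta m$;
2. *the average of $|\Gamma(y)|$ over $y\in\mathbb Z_m$ is at most $\eta m$;*
3. $e_{s+y}\in\mathrm{span}(s+\mathbb Z_m^*,\ \Gamma(y))$ *for all* $s,y\in\mathbb Z_m$.

**Proof :** Over the primes, $\sum 1/p$ diverges and $\sum1/p^2$ converges. So there is a finite set $\mathcal P$ of odd primes with
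$$\prod_{p\in\mathcal P}(1-1/p)\le\eta\qquad\text{and}\qquad\sum_{p\in\mathcal P}1/p^2\le\eta .$$
Let $m$ be their product. The first inequality is claim 1. A given $p\in\mathcal P$ divides two independent uniform residues with probability $1/p^2$, so the second inequality gives claim 2.

Translation does not change spectra, so it suffices to prove claim 3 for $s=0$. Let $J=\{p\in\mathcal P:p\mid y\}$. Compare
$$e_y(t)=\prod_{p\in\mathcal P\setminus J}\mathbf 1[t\equiv y \bmod p]\ \prod_{p\in J}\mathbf 1[p\mid t]$$
with
$$a(t)=\prod_{p\in\mathcal P\setminus J}\mathbf 1[t\equiv y \bmod p]\ \prod_{p\in J}\big(\mathbf 1[p\mid t]-1\big).$$
If $a(t)\ne0$, then no prime of $\mathcal P$ divides $t$. Hence $a$ is supported on $\mathbb Z_m^*$.

Now expand the product over $J$ in $a$. One term is $e_y$. Each other term omits the factor of some $p\in J$, and so has period $m/p$. Its spectrum therefore consists of multiples of $p$, which lie in $\Gamma(y)$. Thus $e_y-a$ has its spectrum in $\Gamma(y)$. ■

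**Example.** For $m=15$ and $y=3$, the identity reads $e_3=-e_8-e_{13}+\mathbf 1[t\equiv3 \bmod 5]$. The deviant at position 3 has moved to positions 8 and 13, at the price of five sinusoids.

## 4 The Spike Cover Problem

Fix $m$. An instance of the covering problem is a bipartite multigraph whose two sides are called *rows* and *columns*. Every edge carries a label $l\in\mathbb Z_m$. A *cover* gives each row $\rho$ a set $T_\rho\subseteq\mathbb Z_m$ and each column $\gamma$ a set $\Omega_\gamma\subseteq\mathbb Z_m$ so that
$$e_l\in\mathrm{span}(T_\rho,\Omega_\gamma)\quad\text{for every edge }(\rho,\gamma)\text{ with label }l .$$
The *cost* of a cover is the larger of the average of $|T_\rho|/m$ over the rows and the average of $|\Omega_\gamma|/m$ over the columns.

**Problem 3 Spike Cover.** *Given such a graph, find a cover of minimum cost.*

Until Section 4.4 we allow the two averages to be taken under given probability distributions on the rows and on the columns.

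### 4.1 Two Known Theorems.

A *2-to-1 game* consists of a bipartite multigraph with sides $U$ and $V$, a probability distribution on its edges, and a two-to-one map $\pi_e:[2R]\to[R]$ for each edge $e$. A labeling $\lambda$ maps $U$ to $[2R]$ and $V$ to $[R]$. It satisfies $e=(u,v)$ if $\pi_e(\lambda(u))=\lambda(v)$. The *value* of the game is the largest probability with which a labeling satisfies a random edge.

**Fact 1** *(2-to-1 Games Theorem with imperfect completeness [7, 15]) For every $\epsilon>0$ there is an $R$ for which it is NP-hard to distinguish games of value at least $1-\epsilon$ from games of value at most $\epsilon$.*

Let $\Sigma$ be a finite set, and give $\Sigma^r$ the uniform measure. A function $F:\Sigma^r\to[0,1]$ has an orthogonal (Hoeffding) decomposition $F=\sum_{I\subseteq[r]}F_I$. Its low degree influences are
$$\mathrm{Inf}_i^{\le d}(F)=\sum_{I\ni i,\ |I|\le d}\mathbb E[F_I^2].$$
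They sum to at most $d$. They are unchanged if we permute the symbols of $\Sigma$ in each coordinate.

**Fact 2** *(Dinur, Mossel and Regev [8, Theorem 3.1], building on [18]) Let $P$ be a symmetric stochastic matrix on $\Sigma$ whose eigenvalues on the functions of mean zero have absolute value less than 1. For every $\mu>0$ there are $d$ and $\kappa>0$, independent of $r$, with the following property. If $F,G:\Sigma^r\to[0,1]$ have means at least $\mu$ and $\langle F,P^{\otimes r}G\rangle=0$, then some coordinate $i$ has both $\mathrm{Inf}_i^{\le d}(F)\ge\kappa$ and $\mathrm{Inf}_i^{\le d}(G)\ge\kappa$.*

The theorem in [8] gives a positive lower bound on the inner product when no such coordinate exists. We need only the consequence stated here.

### 4.2 The Reduction.

Given $0<\eta<1$, choose constants in the following order.

1. Take $m$ from Lemma 1, and let $H=\lceil1/\eta\rceil$ and $\Sigma=\mathbb Z_m\times\{0,\dots,H-1\}$. The *value* of a symbol $(s,c)$ is $s$. The symbol is *wild* if $c=0$.

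2. Define a matrix on $\Sigma$ by
$$P\big((s,c),(s',c')\big)=\begin{cases}1/(Hm)&\text{if }c=0\text{ or }c'=0,\\ \mathbf 1[s=s']/H&\text{otherwise.}\end{cases}$$
It is symmetric and stochastic, and every entry of $P^2$ is positive. Hence Fact 2 applies to it.

3. Take $d$ and $\kappa$ from Fact 2 with $\mu=2^{-m-1}$. Let $K=\lceil d/\kappa\rceil$ and $D=2K$.

4. Take $\epsilon<\min\{\eta/D,\ 1/(DK)^2\}$, and take $R$ from Fact 1.

Consider a 2-to-1 game with this $R$. For each game edge $e$, fix a bijection $\sigma_e:[2R]\to[R]\times\{0,1\}$ whose first component is $\pi_e$.

A *star* is a vertex $v\in V$ together with a sequence of $D$ game edges at $v$. To draw a random star, draw $v$ as the endpoint of a random edge, and then draw $D$ independent edges conditioned on ending at $v$. Each edge of a random star is distributed as a random edge of the game.

The Spike Cover instance is as follows.

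- The rows are the pairs $(u,x)$ with $u\in U$ and $x\in\Sigma^{[2R]}$. In a random row, $u$ is the endpoint of a random game edge and $x$ is uniform.
- The columns are the pairs $(S,y)$ with $S$ a star and $y\in\Sigma^{[R]\times\{0,1\}}$. In a random column, $S$ is a random star and $y$ is uniform.
- Let $e=(u,v)$ be an edge of $S$ and let $l\in\mathbb Z_m$. Join $(u,x)$ to $(S,y)$ with label $l$ if, for every $i\in[2R]$, either one of $x_i$ and $y_{\sigma_e(i)}$ is wild or their values sum to $l$.

### 4.3 Correctness.

**Lemma 2** *If the game has value at least $1-\epsilon$, there is a cover of cost at most $5\eta$.*

**Proof :** Let $\lambda$ be an optimal labeling. For a row $(u,x)$, put $T=\mathbb Z_m$ if $x_{\lambda(u)}$ is wild. Otherwise put $T=s+\mathbb Z_m^*$, where $s$ is the value of $x_{\lambda(u)}$. The average of $|T|/m$ is at most $2\eta$.

For a column $(S,y)$ whose star is centered at $v$, consider the two symbols $y_{(\lambda(v),0)}$ and $y_{(\lambda(v),1)}$. Put $\Omega=\mathbb Z_m$ if either is wild or if $S$ contains an unsatisfied edge. Otherwise put $\Omega=\Gamma(s_0)\cup\Gamma(s_1)$, where $s_0,s_1$ are their values. The average of $|\Omega|/m$ is at most $2\eta+D\epsilon+2\eta\le5\eta$.

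Take an edge with label $l$ that arises from $e=(u,v)$. If $T$ or $\Omega$ is all of $\mathbb Z_m$, then the span is $\mathbb C^m$ and the edge is covered. Otherwise $e$ is satisfied, so $\sigma_e(\lambda(u))=(\lambda(v),j)$ for some $j\in\{0,1\}$. Neither of the two symbols in these coordinates is wild. Hence $l=s+s_j$, and Lemma 1 gives $e_l\in\mathrm{span}(T,\Omega)$. ■

**Lemma 3** *If there is a cover of cost at most $1/32$, the game has value at least $1/(DK)^2$.*

**Proof :** Call a subset of $\mathbb Z_m$ *small* if it has fewer than $m/2$ elements. Call $u$ *good* if at least half of the rows $(u,x)$ receive small sets. Define good stars in the same way. The rows of a vertex that is not good have average $|T|/m$ greater than $1/4$. So a random $u$ is good with probability at least $7/8$, and the same holds for a random star.

For a good $u$, let $T_u$ be the most frequent small set among its rows. Let $F_u(x)$ be 1 if row $(u,x)$ receives $T_u$, and 0 otherwise. There are at most $2^m$ sets, so $F_u$ has mean at least $\mu$. Put
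$$\Lambda_u=\{i:\ \mathrm{Inf}_i^{\le d}(F_u)\ge\kappa\},$$
so that $|\Lambda_u|\le K$. For the other vertices put $\Lambda_u=\emptyset$. For a good star $S$, define $\Omega_S$, $G_S$ and $\Lambda_S$ in the same way.

Let $e=(u,v)$ be an edge of $S$, with $u$ and $S$ both good. We claim that
$$\sigma_e(\Lambda_u)\cap\Lambda_S\ne\emptyset. \tag{1}$$
The space $\mathrm{span}(T_u,\Omega_S)$ has dimension less than $m$, so it misses some spike $e_l$. Therefore no edge with label $l$ joins a row $(u,x)$ with $F_u(x)=1$ to a column $(S,y)$ with $G_S(y)=1$.

For $x'\in\Sigma^{[2R]}$ with $x'_i=(s_i,c_i)$, define $y(x')$ by $y(x')_{\sigma_e(i)}=(l-s_i,c_i)$. Let $G(x')=G_S(y(x'))$. Then $G$ has the same mean as $G_S$, and coordinate $i$ of $G$ has the same influence as coordinate $\sigma_e(i)$ of $G_S$.

If $P^{\otimes 2R}(x,x')>0$, then in every coordinate either one of $x_i,x_i'$ is wild or their values agree. In that case $(u,x)$ and $(S,y(x'))$ are joined with label $l$, and so $F_u(x)G(x')=0$. Hence $\langle F_u,P^{\otimes2R}G\rangle=0$, and Fact 2 gives (1).

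Now draw a random star $S$. By Markov's inequality, the probability that at least half of its edges have an endpoint in $U$ that is not good is at most $1/4$. So with probability at least $1/2$, the star is good and more than $D/2=K$ of its edges have good endpoints in $U$.

In that event, (1) and $|\Lambda_S|\le K$ show that two positions in the star hit the same element of $\Lambda_S$. The edges $e=(u,v)$ and $e'=(u',v)$ in these positions satisfy
$$\pi_e(\Lambda_u)\cap\pi_{e'}(\Lambda_{u'})\ne\emptyset. \tag{2}$$
There are fewer than $D^2/2$ pairs of positions. Hence two independent edges at a random $v$ satisfy (2) with probability at least $1/D^2$.

Label each $u$ with a uniform element of $\Lambda_u$. Independently, for each $v$, draw an edge $e'=(u',v)$ at $v$ and a uniform $i'\in\Lambda_{u'}$, and label $v$ with $\pi_{e'}(i')$. Use an arbitrary label whenever a list is empty. A random edge is then satisfied with probability at least $1/(D^2K^2)$. ■

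### 4.4 Analysis.

All parameters are constants, and the number of stars is at most the $D$th power of the number of game edges. So the reduction takes polynomial time.

It remains to remove the weights. If there are $N$ rows, replace a row of probability $w$ by $\lceil wN/\eta\rceil$ copies. Do the same for the columns, and join all copies of adjacent vertices with the original labels. Under the uniform distribution, the copies of a vertex of probability $w$ have total probability at least $w/(1+\eta)$. In particular, the old and new distributions differ by at most $\eta$ in total variation.

A weighted cover of cost $5\eta$ therefore gives an unweighted cover of cost at most $6\eta$. Conversely, take an unweighted cover of cost at most $1/64$, and give each original vertex the smallest set among its copies. This is a weighted cover of cost at most $(1+\eta)/64\le1/32$. Lemmas 2 and 3 now yield the following theorem.

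**Theorem 1** *For every $0<\eta<1$ there is an odd squarefree $m$ for which it is NP-hard to distinguish unweighted Spike Cover instances that have a cover of cost at most $6\eta$ from those that have no cover of cost at most $1/64$.*

## 5 From Covers to Time Series

### 5.1 The Series.

Several labels may join the same row and column. We pack a set $L\subseteq\{0,\dots,m-1\}$ of labels into the single vector $z_L=\sum_{l\in L}M^le_l$. We choose the positive integer $M$, depending only on $m$, so that for all $L,T,\Omega$,
$$z_L\in\mathrm{span}(T,\Omega)\iff e_l\in\mathrm{span}(T,\Omega)\text{ for all }l\in L. \tag{3}$$
To see that $M$ exists, suppose the right side fails. Take a linear functional $\phi$ that vanishes on the span but not on some $e_l$ with $l\in L$. Then $\phi(z_L)$ is a nonzero polynomial in $M$. There are finitely many triples $(L,T,\Omega)$, so only finitely many values of $M$ are excluded.

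Take an instance from Theorem 1 with rows $1,\dots,N_1$ and columns $1,\dots,N_2$. Put $A=mN_1$ and $B=mN_2$. Let $z_{\rho\gamma}=z_L$, where $L$ is the set of labels joining $\rho$ to $\gamma$. Choose primes of polynomial size with
$$p>\max\{4A,\,1/\eta\},\qquad q>6BpM^m,$$
and let $n_0=mpq$. Put $z_{\rho\gamma}=0$ for those $\rho\in\mathbb Z_p$ that are not rows. On $\mathbb Z_{n_0}=\mathbb Z_m\times\mathbb Z_p\times\mathbb Z_q$, define the real series
$$X_0(s,\rho,\tau)=\sum_{\gamma=1}^{N_2}z_{\rho\gamma}(s)\,\big(\omega_q^{\gamma\tau}+\omega_q^{-\gamma\tau}\big).$$

### 5.2 Correctness.

**Fact 3** *(Tao [21], from Chebotarëv's theorem) If $r$ is prime, the sizes of the support and of the spectrum of a nonzero function on $\mathbb Z_r$ sum to at least $r+1$.*

**Lemma 4** *(a) If there is a cover of cost at most $6\eta$, then $X_0$ has an exact $(6\eta Aq,\ 12\eta Bp)$-representation.*

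*(b) If $X_0$ has an exact $(Aq/128,\ Bp/128)$-representation, then there is a cover of cost at most $1/64$.*

**Proof :** (a) Write $z_{\rho\gamma}=a_{\rho\gamma}+f_{\rho\gamma}$, with $a_{\rho\gamma}$ supported on $T_\rho$ and the spectrum of $f_{\rho\gamma}$ in $\Omega_\gamma$. Substitute this into $X_0$.

The terms $a_{\rho\gamma}$ give a series supported on the positions $(s,\rho,\tau)$ with $s\in T_\rho$. There are $q\sum_\rho|T_\rho|\le6\eta Aq$ of these. The terms $f_{\rho\gamma}$ give a series whose spectrum lies in the union of the sets $\Omega_\gamma\times\mathbb Z_p\times\{\pm\gamma\}$. This union has size at most $2p\sum_\gamma|\Omega_\gamma|\le12\eta Bp$.

(b) Let $X_0=a+f$ be such a representation. We first show that the deviants nearly fill whole lines in the direction of $\tau$.

Let $W\subseteq\mathbb Z_q$ be the set of third coordinates of the frequencies of $X_0$ and $f$. Then $|W|\le2N_2+Bp<q/2$. For fixed $(s,\rho)$, the function $\tau\mapsto a(s,\rho,\tau)$ has its spectrum in $W$. By Fact 3, it is either zero or nonzero at more than $q/2$ points. For $\rho\in\mathbb Z_p$, let $T_\rho$ be the set of $s$ for which this function is not zero. Then
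$$\sum_{\rho}|T_\rho|\le\frac{Aq/128}{q/2}=\frac A{64}.$$

It follows that $f=X_0-a$ vanishes outside at most $N_1+A/64<p/2$ values of $\rho$. Expand $f$ in the first and third coordinates only:
$$f(s,\rho,\tau)=\sum_{\xi\in\mathbb Z_m,\ \gamma\in\mathbb Z_q}c_{\xi\gamma}(\rho)\,\omega_m^{\xi s}\,\omega_q^{\gamma\tau}.$$
Each $c_{\xi\gamma}$ is supported on fewer than $p/2$ points. By Fact 3, it is either zero or has a spectrum of size more than $p/2$. The size of the spectrum of $f$ is the sum of these sizes. Let $\Omega_\gamma=\{\xi:c_{\xi\gamma}\ne0\}$. Then
$$\sum_{\gamma}|\Omega_\gamma|\le\frac{Bp/128}{p/2}=\frac B{64}.$$

Finally, fix a row $\rho$ and a column $\gamma$, and take the coefficient of $\omega_q^{\gamma\tau}$ in $X_0=a+f$. On the left we get $z_{\rho\gamma}$. From $a$ we get a function of $s$ supported on $T_\rho$. From $f$ we get a function of $s$ with spectrum in $\Omega_\gamma$. By (3), these sets form a cover, and its cost is at most $1/64$. ■

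To pass to integer data, we need a lower bound on any nonzero error.

**Lemma 5** *If $X_0\notin\mathrm{span}(T,\Omega)$, where $T,\Omega\subseteq\mathbb Z_{n_0}$, then the squared distance from $X_0$ to this space is at least $n_0^{-4n_0^2}$.*

**Proof :** Choose a basis of the space from among its spikes and sinusoids. The squared distance is $g'/g$, where $g$ is the Gram determinant of the basis and $g'$ is that of the basis together with $X_0$.

All coordinates of these vectors lie in $\mathbb Z[\omega_{n_0}]$, and all their Galois conjugates have absolute value at most $2N_2M^m\le n_0$. Both Gram matrices have order at most $n_0$. So $g$ and $g'$ are nonzero algebraic integers whose conjugates have absolute value at most $n_0!\,n_0^{3n_0}\le n_0^{4n_0}$.

The product of the conjugates of $g'$ is a nonzero integer, and there are at most $n_0$ of them. Hence $g'\ge n_0^{-4n_0(n_0-1)}$. Dividing by $g\le n_0^{4n_0}$ gives the claim. ■

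### 5.3 Adjusting the Budgets.

We now stretch the series. This brings $kb$ close to the length, and it also makes histogram buckets useless. Let $p',q'>n_0$ be distinct primes. Put $n=2n_0p'q'$ and
$$X_1(t)=X_0(t\bmod n_0)\cdot\mathbf 1[2p'\mid t],\qquad t\in\mathbb Z_n .$$

**Lemma 6** *(a) If $X_0$ has an exact $(k_0,b_0)$-representation, then $X_1$ has an exact $(k_0q',\,2b_0p')$-representation.*

*(b) If $X_1$ has an extended $(k',b')$-representation with SSE $E$, then $X_0$ has a $(3k'/q',\,b'/p')$-representation with SSE at most $4p'E$.*

**Proof :** (a) Each spike of $X_0$ becomes $q'$ spikes. The function $\mathbf 1[2p'\mid t]$ is a combination of $2p'$ sinusoids, so each sinusoid of $X_0$ becomes $2p'$ sinusoids.

(b) Write $X_1=h+a+f+r$ with $\|r\|^2=E$. Apply the cyclic difference $(\Delta Y)(t)=Y(t)-Y(t-1)$. Then $\Delta(h+a)$ has at most $3k'$ nonzero values, $\Delta f$ has at most $b'$ frequencies, and $\|\Delta r\|\le2\|r\|$. Since $X_1$ vanishes at odd positions, $\Delta X_1=X_1$ at even positions.

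Use the coordinates $(t_0,t_1,t_2,t_3)\in\mathbb Z_{n_0}\times\mathbb Z_2\times\mathbb Z_{p'}\times\mathbb Z_{q'}$. By averaging, some value $t_3^*$ is the last coordinate of at most $3k'/q'$ of the nonzero positions of $\Delta(h+a)$. Likewise, some $\zeta\in\mathbb Z_{p'}$ is the $\mathbb Z_{p'}$ coordinate of at most $b'/p'$ of the frequencies of $\Delta f$. Define
$$(\Psi Y)(t_0)=\sum_{t_2\in\mathbb Z_{p'}}Y(t_0,0,t_2,t_3^*)\,\omega_{p'}^{-\zeta t_2}.$$
Then $\Psi\Delta X_1=X_0$. The series $\Psi\Delta(h+a)$ has at most $3k'/q'$ nonzero values, and $\Psi\Delta f$ has at most $b'/p'$ frequencies. By the Cauchy–Schwarz inequality, $\|\Psi\Delta r\|^2\le p'\|\Delta r\|^2\le4p'E$. ■

### 5.4 Analysis.

**Theorem 2** *Fix rational constants $C\ge1$, $0<\alpha<1$ and $0<\delta<\min\{\alpha,1-\alpha\}$. Consider inputs consisting of an integer series $X$ of squarefree length $n$ with $|X(t)|<2^{n^\delta}$, and budgets $k\le n^{\alpha+\delta}$ and $b\le n^{1-\alpha+\delta}$. It is NP-hard to distinguish the following two cases.*

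- *YES: $X$ has a $(k,b)$-representation with SSE at most $n$.*
- *NO: every extended $(Ck,Cb)$-representation has SSE at least $2^{n^\delta/2}$.*

*For $\alpha=1/2$, this holds even when $k=b$.*

**Proof :** Apply Theorem 1 with $\eta=1/(3072\,C)$, and build $X_0$. By increasing $p$, we may assume that $n_0$ exceeds any given constant. Let $k_0=\lfloor6\eta Aq\rfloor$ and $b_0=\lfloor12\eta Bp\rfloor$. Both lie between 1 and $n_0$.

Let $N=n_0^{\lceil3/\delta\rceil}$. By Bertrand's postulate there are distinct primes
$$q'\in[N^\alpha,\,2N^\alpha],\qquad p'\in[N^{1-\alpha},\,4N^{1-\alpha}].$$
Both exceed $n_0$. Build $X_1$, and put $k=k_0q'$ and $b=2b_0p'$. The length $n$ is squarefree and polynomial in $n_0$. Since $n\ge N$, we have $n^\delta\ge n_0^3$. Hence
$$k\le2n_0N^\alpha\le n^{\alpha+\delta},\qquad b\le8n_0N^{1-\alpha}\le n^{1-\alpha+\delta}.$$

If there is a cover of cost at most $6\eta$, then Lemmas 4(a) and 6(a) give an exact $(k,b)$-representation of $X_1$.

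Suppose instead that there is no cover of cost at most $1/64$. Our choice of $\eta$ gives
$$3Ck/q'\le18C\eta Aq\le Aq/128,\qquad Cb/p'\le24C\eta Bp= Bp/128 .$$
By Lemmas 4(b), 5 and 6(b), every extended $(Ck,Cb)$-representation of $X_1$ then has SSE at least $n_0^{-4n_0^2}/(4p')$.

Let $j=\lfloor n^\delta/2\rfloor$. In polynomial time, compute integers $X(t)$ with $|X(t)-2^jX_1(t)|\le1$. They satisfy $|X(t)|\le2^jn_0+1<2^{n^\delta}$, and $\|X-2^jX_1\|\le\sqrt n$. In the first case, $X$ has a $(k,b)$-representation with SSE at most $n$. In the second case, the distance from $X$ to every extended $(Ck,Cb)$-representation is at least
$$\frac{2^j\,n_0^{-2n_0^2}}{2\sqrt{p'}}-\sqrt n\ \ge\ 2^{n^\delta/4}.$$
The inequality holds for large $n_0$ because $n^\delta\ge n_0^3$. This proves the first statement.

For $\alpha=1/2$, run the same argument with $4C$ in place of $C$, but choose the prime $p'\ne q'$ in $[k/(2b_0),\,2k/b_0]$. Then $p'\ge q'/(2n_0)>n_0$ and $n\ge q'^2\ge N$, so the error estimates above still hold. Also $k\le b\le4k\le 8n_0N^{1/2}\le n^{1/2+\delta}$. Raising $k$ to $b$ preserves the YES case, and it preserves the NO case with the constant $C$. ■

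**Corollary 1** *Assume P $\ne$ NP, and fix $C,c\ge1$ and $\delta>0$.*

*(a) No polynomial time algorithm, given an integer series and $s\le n^{1/2+\delta}$, always returns a combination of at most $Cs$ spikes and sinusoids whose SSE is within a factor $n^c$ of the best SSE with $s$ terms. The same is true if the budget may also be spent on histogram buckets.*

*(b) No polynomial time algorithm approximates the exact version of Problem 2 within a factor $C$. Indeed, it is NP-hard to distinguish an optimum of at most $s$ from an optimum above $Cs$, for $s\le n^{1/2+\delta}$.*

**Proof :** Use Theorem 2 with $\alpha=1/2$, $k=b$, a constant of at least $2C$, and a smaller $\delta$. Put $s=2k$. A summary with $Cs$ resources is an extended $(2Ck,2Cb)$-representation.

An algorithm as in (a) would return SSE at most $n^{c+1}$ in the YES case, which is impossible in the NO case. Evaluating the SSE of its output to within 1 would separate the two cases.

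For (b), use the unrounded series $X_1$. It has an exact representation with $s$ terms in the YES case, and none with $Cs$ terms in the NO case. ■

## 6 Small Budgets

For completeness, we show that the restriction on $kb$ in Theorem 2 has the right exponent. The algorithm is iterative hard thresholding [4], which was applied to this dictionary in [3]. We only express its guarantee in terms of the SSE.

**Algorithm.** Let $\Phi$ be the $n\times2n$ matrix of spikes and sinusoids, each scaled to unit norm. Call a coefficient vector *feasible* if it uses at most $k$ spikes and $b$ sinusoids. Start from $w=0$. In each round, compute $w+\Phi^*(X-\Phi w)$. Keep its $k$ largest spike coefficients and its $b$ largest sinusoid coefficients, in absolute value, and set the others to zero. A round takes $O(n\log n)$ arithmetic operations.

**Theorem 3** *Let $0<\epsilon\le1$ and $kb\le\epsilon^2n/2500$. Let $E^*$ be the optimal SSE in Problem 1. After $i$ rounds, the SSE is at most $(1+\epsilon)E^*+2^{-i}\|X\|^2$.*

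**Proof :** Put $\theta=2\sqrt{kb/n}\le\epsilon/25$ and $E(w)=\|X-\Phi w\|^2$. A spike and a normalized sinusoid have an inner product of absolute value $1/\sqrt n$. So for feasible $w$ and $w'$, the Cauchy–Schwarz inequality gives
$$\big|\,\|\Phi(w'-w)\|^2-\|w'-w\|^2\,\big|\le\theta\|w'-w\|^2 .$$
Together with $\|\Phi(w'-w)\|^2\le2E(w')+2E(w)$, this shows that the right side is at most $3\theta\,(E(w')+E(w))$. Therefore $E(w')$ differs by at most $3\theta\,(E(w')+E(w))$ from
$$Q(w')=E(w)-2\,\mathrm{Re}\langle\Phi^*(X-\Phi w),\,w'-w\rangle+\|w'-w\|^2 .$$
The next iterate $w^+$ minimizes $Q$ over the feasible vectors. Comparing it with an optimal vector gives
$$(1-3\theta)E(w^+)\le(1+3\theta)E^*+6\theta E(w).$$
This recurrence contracts by the factor $6\theta/(1-3\theta)<1/2$. Its fixed point is $\frac{1+3\theta}{1-9\theta}E^*\le(1+\epsilon)E^*$. ■

## 7 Concluding Remarks

The definition of deviants carries over from histograms to sinusoids, but efficient approximation carries over only for small budgets. Near-optimal Fourier deviants are easy to find when $kb$ is a small multiple of $n$. Once $kb$ may reach $n^{1+\delta}$, no constant factor of extra storage gives a polynomial approximation to the error in polynomial time, unless P = NP. The lower bound places no limit on memory or passes, so it applies in particular to streaming algorithms with polynomial processing time.

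The result has three limitations. First, the reduction chooses the length of the series, and we have not proved Theorem 2 for powers of two or for primes. Second, Fact 3 is an exact algebraic statement, and for this reason our integer values have up to $n^\delta$ bits, where [19] assumes $O(\log n)$ bits. Third, the factor $C$ is an arbitrary constant. We do not know whether it can be raised to a power of $kb/n$.

## References

[1] J. Alman and R. Williams. Probabilistic rank and matrix rigidity. STOC 2017.

[2] E. Amaldi and V. Kann. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. Theoretical Computer Science 209, 1998.

[3] M. Bafna, J. Murtagh and N. Vyas. Thwarting adversarial examples: an $L_0$-robust sparse Fourier transform. NeurIPS 2018.

[4] T. Blumensath and M. Davies. Iterative hard thresholding for compressed sensing. Applied and Computational Harmonic Analysis 27, 2009.

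[5] E. Candès and J. Romberg. Quantitative robust uncertainty principles and optimally sparse decompositions. Foundations of Computational Mathematics 6, 2006.

[6] X. Chen and A. De. Reconstruction under outliers for Fourier-sparse functions. SODA 2020.

[7] I. Dinur, S. Khot, G. Kindler, D. Minzer and M. Safra. Towards a proof of the 2-to-1 games conjecture? STOC 2018.

[8] I. Dinur, E. Mossel and O. Regev. Conditional hardness for approximate coloring. SIAM Journal on Computing 39, 2009.

[9] D. Donoho and X. Huo. Uncertainty principles and ideal atomic decomposition. IEEE Transactions on Information Theory 47, 2001.

[10] P. L. Dragotti and Y. M. Lu. On sparse representation in Fourier and local bases. IEEE Transactions on Information Theory 60, 2014.

[11] Z. Dvir and A. Liu. Fourier and circulant matrices are not rigid. CCC 2019.

[12] D. Foster, H. Karloff and J. Thaler. Variable selection is hard. COLT 2015.

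[13] A. Gilbert, S. Muthukrishnan and M. Strauss. Approximation of functions over redundant dictionaries using coherence. SODA 2003.

[14] H. V. Jagadish, N. Koudas and S. Muthukrishnan. Mining deviants in a time series database. VLDB 1999.

[15] S. Khot, D. Minzer and M. Safra. Pseudorandom sets in Grassmann graph have near-perfect expansion. Annals of Mathematics 198, 2023.

[16] S. Khot and O. Regev. Vertex cover might be hard to approximate to within $2-\epsilon$. Journal of Computer and System Sciences 74, 2008.

[17] A. Kumar, R. Manokaran, M. Tulsiani and N. Vishnoi. On LP-based approximability for strict CSPs. SODA 2011.

[18] E. Mossel, R. O'Donnell and K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. Annals of Mathematics 171, 2010.

[19] S. Muthukrishnan, R. Shah and J. S. Vitter. Mining deviants in time series data streams. DIMACS Technical Report 2003-43, 2003.

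[20] B. K. Natarajan. Sparse approximate solutions to linear systems. SIAM Journal on Computing 24, 1995.

[21] T. Tao. An uncertainty principle for cyclic groups of prime order. Mathematical Research Letters 12, 2005.
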